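\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Htwo}{\mathcal{H}_2}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Optimal Estimation with Unequal Sensor Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a single sensor delay is replaced by a Pad\'e approximation, the
Kalman filter is known to split into uncontrollable Pad\'e modes and the
filter of the delay-free plant. We determine what becomes of this
decomposition for a multivariable plant of order $n$ whose sensors have
different delays. Assuming stabilizability, detectability, and that
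sensors with different delays have uncorrelated noise, we show:
(1) The eigenvalues still split, and the augmented Riccati equation
reduces to the delay-free one and two linear equations. This holds for
every rational allpass sensor model, and no other stable rational model
with unit DC gain keeps its poles for all plants.
(2) The singular values of the noise-normalized tradeoff filter, and the
least mean square error in the normalized sensor outputs, are independent
of the delays, whether approximated or exact.
(3) The Pad\'e modes need not be uncontrollable. If they differ from the
eigenvalues of the delay-free filter, a rank formula gives the exact
number that are.
(4) With exact delays, an estimator of order $n$ attains the least output
error if outputs with different delays have zero cross-spectrum, and
otherwise no finite order does. In the latter case, for two distinct
delays, the least excess error at order $k$ is asymptotic to
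$ck^{1-2\nu}$, where $\nu$ is the relative degree of the cross-spectrum
and $c$ is explicit. For more delays we give upper and lower constants.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Sensors that observe the same plant rarely report at the same time. A
person who reaches for an object, for example, receives haptic
information sooner than visual information, and must combine the two in
one estimate. It is natural to ask how much of an optimal estimator can
be designed without knowing such delays, and how many states it must
spend on them.

For one sensor the answer is simple. Cao, Cowan, and Freudenberg
\cite{Cao22} append a Pad\'e approximation of the delay to a single
input, single output plant. Under minimality and disjointness hypotheses,
they prove that the eigenvalues of the Kalman filter are the Pad\'e poles
together with the eigenvalues of the delay-free filter, and that the
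former are uncontrollable from the estimator gain. Consequently the
\emph{tradeoff filter}, which weighs disturbance against noise in the
output error, has no more states than the plant and does not depend on
the delay. Mirkin and Zanutto \cite{MZ21} have a dual eigenvalue result
in discrete time. Sensors with differing delays are left in \cite{Cao22}
as future work.

Two other lines of work bear on that question. First, optimal filters and
controllers for several exact delays have been constructed from Riccati
equations and finite impulse response blocks \cite{MM05,ZLC06,MPS12}.
These solutions are in general infinite dimensional. Second, Glover, Lam,
and Partington \cite{GLP90,GLP91} studied the rates at which rational
functions approximate delay systems, using Hankel singular values for
lower bounds; further lower bounds in $\Htwo$ are given in
\cite{BCQ16,BBCCZ26}. We are not aware of a sharp asymptotic constant in
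$\Htwo$, even for $e^{-sh}/(s+1)^\nu$.

In the present paper we allow any number of sensors and delays, and the
plant may be unstable. We assume stabilizability and detectability, and
that sensors with different delays have uncorrelated noise. In
Section~\ref{sec:allpass} we solve the augmented Riccati equation for any
rational allpass sensor model. This gives the eigenvalue decomposition of
\cite{Cao22} with no disjointness hypothesis, and we prove a converse. In
Section~\ref{sec:modes} we show that the delays change the tradeoff
filter only by allpass factors, and we count the uncontrollable modes.
Section~\ref{sec:exact} replaces the Pad\'e approximations by exact
delays. In Section~\ref{sec:order} we characterize the plants for which
the order reduction of \cite{Cao22} survives. For all others we bound the
cost of limiting the order of the estimator, and for two distinct delays
we find its exact asymptotic value. Section~\ref{sec:discussion} contains
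remarks and open questions, and the appendices contain the proofs of
three lemmas.

\subsection*{Notation}
We write $M^\sim(s)=M(-s)^T$. The conjugate transpose, Frobenius norm,
and singular values of $M$ are $M^*$, $|M|$, and $\sigma_i(M)$. The
Laplace transform of $f$ is $\hat f$, and the $\Htwo$ norm $\|\hat f\|$
equals the $L^2$ norm of $f$. The \emph{order} of a rational matrix is
its McMillan degree. A square, proper, stable, real rational $P$ is
\emph{allpass} if $P^\sim P=I$. We abbreviate the left and right half
planes by LHP and RHP.

\section{Decomposition of the Optimal Estimator with Allpass Sensors}
\label{sec:allpass}

Consider the plant
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+Ed,\quad y=Cx,\quad x\in\mathbb R^n,\ y\in\mathbb R^p .
\end{equation}
Let $w$ be the result of passing $y$ through a $p\times p$ sensor model
$P(s)$, and let $w^m=w+v$ be measured. Here $d$ and $v$ are independent
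Gaussian white noises with covariances $V\ge0$ and $W>0$. We replace $E$,
$C$, and $P$ by $EV^{1/2}$, $W^{-1/2}C$, and $W^{-1/2}PW^{1/2}$, so that
$V=I$ and $W=I$. All results are stated in these normalized coordinates,
and we assume throughout that $(A,E)$ is stabilizable and $(A,C)$ is
detectable.

Our main example consists of $m$ groups of sensors, of sizes $p_a$, with
delays $0\le\tau_1<\dots<\tau_m$:
\begin{equation}\label{eq:groups}
P=\diag(\theta_1I_{p_1},\dots,\theta_mI_{p_m}).
\end{equation}
Here $\theta_a(s)$ is $e^{-s\tau_a}$ or its diagonal Pad\'e
approximation, which is allpass with simple poles \cite{Grosswald}. If
the noises of different groups are uncorrelated, then normalization
leaves \eqref{eq:groups} unchanged.

The delay-free filter has gain $L=\Sigma C^T$, where $\Sigma$ solves
\begin{equation}\label{eq:Ric}
A\Sigma+\Sigma A^T+EE^T-\Sigma C^TC\Sigma=0
\end{equation}
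and $A_L=A-LC$ is stable. Define $G_d=C(sI-A)^{-1}E$, the output spectrum
$\Phi=G_dG_d^\sim$, and the delay-free tradeoff filter
\[
F=\bigl(I+C(sI-A)^{-1}L\bigr)^{-1}=I-C(sI-A_L)^{-1}L .
\]
The return difference equality \cite{KS72} states that
\begin{equation}\label{eq:Psi}
\Psi:=F^\sim F=(I+\Phi)^{-1}.
\end{equation}

In this section and the next, $P$ is rational, with a minimal realization
$(A_N,B_N,C_N,D_N)$ of dimension $N$. Plant and sensor together have the
matrices
\[
A_{aug}=\begin{bmatrix}A&0\\B_NC&A_N\end{bmatrix},\quad
E_{aug}=\begin{bmatrix}E\\0\end{bmatrix},
\]
and $C_{aug}=\begin{bmatrix}D_NC&C_N\end{bmatrix}$. Let $\Sigma_{aug}$ be
the stabilizing solution of \eqref{eq:Ric} for these matrices, which is
unique when it exists. The optimal estimator has gain
$L_{aug}=\Sigma_{aug}C_{aug}^T$ and state matrix
$A^{CL}_{aug}=A_{aug}-L_{aug}C_{aug}$.

By \cite[Thm.~5.1]{Glover84}, an allpass matrix has a minimal realization
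with
\begin{equation}\label{eq:bal}
\begin{gathered}
A_N+A_N^T+B_NB_N^T=0,\\
C_N=-D_NB_N^T,\qquad D_N^TD_N=I,
\end{gathered}
\end{equation}
and every stable realization of this form is allpass. We use such a
realization whenever $P$ is allpass. Define $X$, $H$, and $\Gamma$ by
\begin{gather}
A_LX+XA_N^T+LB_N^T=0,\label{eq:X}\\
H=B_N-X^TC^T,\notag\\
A_N\Gamma+\Gamma A_N^T+HH^T=0,\label{eq:Gamma}
\end{gather}
and set $U=\begin{bmatrix}X^T&I_N\end{bmatrix}^T$. Both equations are
uniquely solvable because $A_L$ and $A_N$ are stable.

\begin{proposition}\label{prop:main}
Let $P$ be allpass and $(A_{aug},C_{aug})$ detectable. Then $\Gamma>0$
and
\begin{align}
\Sigma_{aug}&=\diag(\Sigma,-I_N)+U\Gamma^{-1}U^T,\label{eq:Saug}\\
L_{aug}&=\left(\begin{bmatrix}L\\B_N\end{bmatrix}
-U\Gamma^{-1}H\right)D_N^T .\label{eq:Laug}
\end{align}
Furthermore,
\begin{equation}\label{eq:tri}
T^{-1}A_{aug}^{CL}T=\begin{bmatrix}A_L&0\\HC&A_N\end{bmatrix},\quad
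T=\begin{bmatrix}I&X\Gamma^{-1}\\0&\Gamma^{-1}\end{bmatrix}.
\end{equation}
Hence the eigenvalues of the optimal estimator, counted with
multiplicity, are those of $A_N$ and those of $A-LC$.
\end{proposition}

\begin{proof}
We first exhibit an indefinite solution of the Riccati equation, and then
correct it on an invariant subspace in the classical way
\cite{Willems71}. Let $\Sigma_0=\diag(\Sigma,-I_N)$. Since
$C_{aug}=D_N\begin{bmatrix}C&-B_N^T\end{bmatrix}$, the associated gain is
\[
L_0=\Sigma_0C_{aug}^T=\begin{bmatrix}L\\B_N\end{bmatrix}D_N^T .
\]
By \eqref{eq:Ric} and \eqref{eq:bal},
\begin{multline*}
A_{aug}\Sigma_0+\Sigma_0A_{aug}^T+E_{aug}E_{aug}^T\\
=\begin{bmatrix}LL^T&LB_N^T\\B_NL^T&B_NB_N^T\end{bmatrix}=L_0L_0^T,
\end{multline*}
so $\Sigma_0$ is a solution. Its closed loop matrix is
\[
A_0=A_{aug}-L_0C_{aug}=\begin{bmatrix}A_L&LB_N^T\\0&-A_N^T\end{bmatrix},
\]
and the definitions of $X$ and $H$ give
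\begin{equation}\label{eq:U}
A_0U=-UA_N^T,\qquad C_{aug}U=-D_NH^T .
\end{equation}

Suppose that $A_N^Tz=\lambda z$ and $H^Tz=0$ for some $z\ne0$. By
\eqref{eq:U}, $C_{aug}Uz=0$ and $A_{aug}Uz=-\lambda Uz$. Since
$\re(-\lambda)>0$, this contradicts detectability. Thus $(A_N,H)$ is
controllable and $\Gamma>0$.

Let $\Delta=U\Gamma^{-1}U^T$. The Riccati residual of $\Sigma_0+\Delta$
is
\begin{multline*}
A_0\Delta+\Delta A_0^T-\Delta C_{aug}^TC_{aug}\Delta\\
=-U\Gamma^{-1}(\Gamma A_N^T+A_N\Gamma+HH^T)\Gamma^{-1}U^T=0 .
\end{multline*}
The gain of this solution is \eqref{eq:Laug}, and its closed loop matrix
is $A_1=A_0+U\Gamma^{-1}H\begin{bmatrix}C&-B_N^T\end{bmatrix}$. On the
two block columns of $T$ we find
\begin{align*}
A_1\begin{bmatrix}I\\0\end{bmatrix}
&=\begin{bmatrix}I\\0\end{bmatrix}A_L+U\Gamma^{-1}HC,\\
A_1U\Gamma^{-1}&=-U\Gamma^{-1}(\Gamma A_N^T+HH^T)\Gamma^{-1}
=U\Gamma^{-1}A_N .
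\end{align*}
This proves \eqref{eq:tri} for $A_1$. In particular $A_1$ is stable, so
$\Sigma_0+\Delta$ is the stabilizing solution.
\end{proof}

Thus only one quadratic equation must be solved. It has dimension $n$ and
does not involve the sensors' dynamics. By \eqref{eq:Saug}, these
dynamics raise the error covariance of the plant state by exactly
$X\Gamma^{-1}X^T$.

We next show that the allpass hypothesis cannot be weakened.

\begin{proposition}\label{prop:converse}
Let $P$ be proper, stable, and real rational, with $P(0)=I$. Suppose that
$\det(sI-A_N)$ divides $\det(sI-A^{CL}_{aug})$ for every stable plant
with two states and a scalar disturbance. Then $P$ is allpass.
\end{proposition}

\begin{proof}
Let $M=P^\sim P$. For $c_0,c_1\in\mathbb R^p$, realize
$G_d=(c_0+sc_1)/(s+1)^2$ with $\det(sI-A)=(s+1)^2$. Let $\varphi$ be the
polynomial $\det(sI-A^{CL}_{aug})/\det(sI-A_N)$. Taking determinants in
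the return difference equality of the augmented system gives
\[
\varphi(s)\varphi(-s)=(1-s^2)^2+(c_0-sc_1)^TM(s)(c_0+sc_1).
\]
The choice $c_1=0$ shows that $M+M^T$ is polynomial. The general choice
then shows that $s(M-M^T)$ is polynomial. Hence $sM$ is polynomial. Since
$M$ is proper and has no pole at the origin, $M=M(0)=I$.
\end{proof}

In the original coordinates the allpass condition reads $PWP^\sim=W$. For
\eqref{eq:groups} with distinct Pad\'e approximations, block $(a,b)$ of
this equation is $(\theta_a/\theta_b)W_{ab}=W_{ab}$. The eigenvalue
decomposition therefore holds for all plants with detectable augmentation
\emph{if and only if the noises of different groups are uncorrelated}.

\section{The Tradeoff Filter and the Uncontrollable Modes}
\label{sec:modes}

We keep the hypotheses of Proposition~\ref{prop:main}. As in
\cite{Cao22}, define the tradeoff filter
\[
\bar F=\bigl(I+C_{aug}(sI-A_{aug})^{-1}L_{aug}\bigr)^{-1}.
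\]
When $P$ describes the sensors exactly, the transfer functions from $d$
and $v$ to the error in the estimate of $w$ are $\bar FPG_d$ and
$\bar F-I$.

\begin{proposition}\label{prop:F}
The matrix $Q=D_N\bigl(I-H^T\Gamma^{-1}(sI-A_N)^{-1}H\bigr)$ is allpass,
and
\begin{equation}\label{eq:QFP}
\bar F=QFP^\sim,\qquad \det\bar F=\det F .
\end{equation}
Hence $\bar F$ and $F$ have the same singular values at every frequency,
and so do $\bar FPG_d$ and $FG_d$. The mean square error in $w$ equals
$\tr(C\Sigma C^T)$.
\end{proposition}

\begin{proof}
By \eqref{eq:Gamma}, scaling the state of $Q$ by $\Gamma^{-1/2}$ gives a
realization of the form \eqref{eq:bal}. The matrix $\bar F^{-1}$ is the
product, in this order, of
\begin{multline*}
I+C_{aug}(sI-A_{aug})^{-1}L_0\\
=I+\bigl(PC(sI-A)^{-1}L+P-D_N\bigr)D_N^T=PF^{-1}D_N^T
\end{multline*}
and, by \eqref{eq:U},
\begin{multline*}
I+C_{aug}(sI-A_0)^{-1}(L_{aug}-L_0)\\
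=I+D_NH^T(sI+A_N^T)^{-1}\Gamma^{-1}HD_N^T=D_NQ^\sim .
\end{multline*}
Inverting gives $\bar F=QFP^\sim$. Next, $\det\bar F$ is the ratio of the
characteristic polynomials of $A_{aug}$ and $A^{CL}_{aug}$, which equals
$\det F$ by \eqref{eq:tri}. Finally, the mean square error is
$\tr(C_{aug}L_{aug})=\tr A_{aug}-\tr A_{aug}^{CL}=\tr(CL)$.
\end{proof}

A common delay gives the multivariable form of the remaining conclusions
of \cite[Sec.~III]{Cao22}.

\begin{corollary}\label{cor:common}
If $P=\theta I$ with $\theta$ scalar, then $\bar F=F$. If in addition
$(A_{aug},C_{aug})$ is observable, then all $N$ eigenvalues of $A_N$ are
uncontrollable eigenvalues of $(A_{aug},L_{aug})$.
\end{corollary}

\begin{proof}
By \eqref{eq:QFP}, $\bar F=MF$, where $M=Q/\theta$ and $\det M=1$. Write
$\theta=\pm\chi(-s)/\chi(s)$, where $\chi$ is the minimal polynomial of
$A_N$. Since $\chi Q$ is polynomial, $M$ has no poles in the closed LHP.
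Neither has $M^\sim=M^{-1}=\operatorname{adj}M$. Thus $M=M(\infty)=I$.
Under observability, the controllable part of
$(A_{aug},L_{aug},C_{aug})$ is therefore a minimal realization of
$C(sI-A)^{-1}L$, and its characteristic polynomial divides $\det(sI-A)$.
\end{proof}

With unequal delays the situation changes. The following result describes
it completely, provided that the two sets of eigenvalues in
\eqref{eq:tri} are disjoint.

\begin{proposition}\label{prop:modes}
Assume that $A_N$ and $A_L$ have no common eigenvalue, and define
\[
Z=\frac1{2\pi j}\oint(sI-A_N)^{-1}B_N\Psi(s)P^\sim(s)\,ds,
\]
where the contour consists of small circles about the eigenvalues of
$A_N$. Let $\lambda$ be an eigenvalue of $A_N$.
\begin{enumerate}[(i)]
\item The multiplicity of $\lambda$ as an uncontrollable eigenvalue is
the same for $(A_{aug},L_{aug})$ and for $(A_N,Z)$.
\item Suppose that $P$ is diagonal and its entries have simple poles. Let
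$S$ be the set of channels with a pole at $\lambda$, and $S^c$ its
complement. Then this multiplicity equals
\begin{equation}\label{eq:count}
\#S-\rank\Psi_{S,S^c}(\lambda).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Feedback does not change uncontrollable eigenvalues, so we may use
$A^{CL}_{aug}$ in place of $A_{aug}$. In the coordinates \eqref{eq:tri},
the second block of the output matrix is $-D_NH^T\Gamma^{-1}$. By
disjointness, a further lower triangular similarity with identity
diagonal blocks makes the state matrix $\diag(A_L,A_N)$. It leaves this
output block unchanged. Let $Z'$ be the second block of the resulting
input matrix. It suffices to prove that $Z'=-Z$.

Write $\simeq$ for equality up to a function analytic at the eigenvalues
of $A_N$. Since $\bar F=I-C_{aug}(sI-A_{aug}^{CL})^{-1}L_{aug}$,
\begin{equation}\label{eq:pp}
\bar F\simeq D_NH^T\Gamma^{-1}(sI-A_N)^{-1}Z' .
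\end{equation}
The transpose of \eqref{eq:X} can be written
$B_NL^T=(sI-A_N)X^T-X^T(sI+A_L^T)$. Substituting this into
$B_NF^\sim=B_N+B_NL^T(sI+A_L^T)^{-1}C^T$ yields
\[
B_NF^\sim=H+(sI-A_N)X^T(sI+A_L^T)^{-1}C^T .
\]
It now follows from \eqref{eq:QFP} and \eqref{eq:Psi} that
\[
\bar F\simeq-D_NH^T\Gamma^{-1}(sI-A_N)^{-1}B_N\Psi P^\sim .
\]
By Cauchy's formula and the resolvent identity,
$(sI-A_N)^{-1}B_N\Psi P^\sim\simeq(sI-A_N)^{-1}Z$. Comparison with
\eqref{eq:pp} shows that $H^T\Gamma^{-1}(sI-A_N)^{-1}(Z+Z')$ has no
poles, and so vanishes. The pair $(A_N,H^T\Gamma^{-1})$ has observability
Gramian $\Gamma^{-1}>0$. Hence $Z'=-Z$.

(ii) Realize $P$ channel by channel. Then $A_N$ is diagonalizable, and
its left eigenspace at $\lambda$ has a basis $z_i^T$, $i\in S$, such that
$z_i^TB_N$ is the $i$'th row of $I_p$. Thus $z_i^TZ$ is the $i$'th row of
$\Psi(\lambda)P(-\lambda)$. A diagonal entry of $P(-\lambda)$ vanishes
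exactly when its index lies in $S$. These rows therefore have the rank of
$\Psi_{S,S^c}(\lambda)$, and \eqref{eq:count} follows.
\end{proof}

\begin{corollary}\label{cor:pade}
In \eqref{eq:groups}, let $\theta_a$ be a Pad\'e approximation of order
$N_a$. Assume that no pole of $\theta_a$ is an eigenvalue of $A_L$ or a
pole of another $\theta_b$. Let $S$ be the channels of group $a$, and
$\rho_a$ the normal rank of the cross-spectrum $\Phi_{S,S^c}$. Then the
number of controllable modes among the $p_aN_a$ Pad\'e modes of this
group lies between $\rho_aN_a-2n$ and $\rho_aN_a$.
\end{corollary}

\begin{proof}
By \eqref{eq:Psi},
$(I+\Phi_{S,S})\Psi_{S,S^c}=-\Phi_{S,S^c}\Psi_{S^c,S^c}$. Both
$I+\Phi_{S,S}$ and $\Psi_{S^c,S^c}$ equal $I$ at infinity, so
$\Psi_{S,S^c}$ has normal rank $\rho_a$. Its order is at most $2n$, and
hence so is its number of finite zeros. Its rank deficiencies at the
$N_a$ poles of $\theta_a$ thus add up to at most $2n$. Now apply
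\eqref{eq:count}.
\end{proof}

As an example, consider an integrator with two equal sensors:
\begin{equation}\label{eq:example}
A=0,\qquad E=1,\qquad C=\tfrac1{\sqrt2}\begin{bmatrix}1&1\end{bmatrix}^T .
\end{equation}
Here $\Sigma=1$, $A_L=-1$, and $\Psi_{12}=\Psi_{21}=1/(2s^2-2)$ has no
finite zeros. If the two Pad\'e approximations have no common pole and no
pole at $-1$, then \emph{every} Pad\'e mode is controllable.

\section{Exact Delays Leave the Optimal Output Error Unchanged}
\label{sec:exact}

One may suspect that these additional controllable modes are an artifact
of the Pad\'e approximation. To decide the matter, we take
$\theta_a=e^{-s\tau_a}$ in \eqref{eq:groups} for the rest of the paper,
and set $u=0$. Partition $C$ into block rows $C_a$, and $\Phi$ into
blocks $\Phi_{ab}$, according to the groups.

An \emph{estimator} is a $p\times p$ matrix $K\in\Htwo$ that maps $w^m$
to an estimate of $w$. We call it \emph{admissible} if
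$(I-K)PG_d\in\Htwo$. Its mean square error is then
\[
J(K)=\|(I-K)PG_d\|^2+\|K\|^2 .
\]
In this section it is convenient to allow complex impulse responses.

We call the groups \emph{coupled} if $\Phi_{ab}\not\equiv0$ for some
$a>b$. In that case let $\nu\ge2$ be the smallest relative degree of any
nonzero entry of these blocks, and put
\[
R_{ab}=\lim_{s\to\infty}s^\nu\Phi_{ab}(s),\qquad
h_{ab}=\tau_a-\tau_b,\qquad a>b .
\]
A real function on $(0,\infty)$ is \emph{piecewise exponential} if it is
an exponential polynomial between finitely many breakpoints and tends to
zero at infinity. The next lemma, proved in Appendix~\ref{app:structure},
adds a calculation of the jumps to a piecewise structure familiar from
\cite{MM05}.

\begin{lemma}\label{lem:structure}
There is a unique admissible minimizer $K_*$ of $J$. The impulse
responses $\kappa$ of $K_*$ and $\xi$ of $(I-K_*)PC(sI-A)^{-1}$ are
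piecewise exponential, and every pole of $K_*$ is an eigenvalue of $A_L$.
\begin{enumerate}[(i)]
\item If the groups are not coupled, then $K_*$ is rational of order at
most $n$.
\item If they are coupled, then $\kappa,\dot\kappa,\dots,\kappa^{(\nu-1)}$
are continuous on $(0,\infty)$, except that for each $a>b$ block $(a,b)$
of $\kappa^{(\nu-1)}$ jumps by $R_{ab}$ at $t=h_{ab}$.
\end{enumerate}
\end{lemma}

We now extend Proposition~\ref{prop:F}. For stable plants the result is
what spectral factorization and the logarithmic error formula of Yovits
and Jackson \cite{YJ55} lead one to expect. The proof below also covers
unstable plants.

\begin{proposition}\label{prop:exact}
The tradeoff filter $\bar F=I-K_*$ satisfies $\bar F=QFP^\sim$, where $Q$
is analytic and bounded in the closed RHP and unitary on the imaginary
axis. Moreover, $\det\bar F=\det F$ and
\begin{equation}\label{eq:Jstar}
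J(K_*)=\tr(C\Sigma C^T).
\end{equation}
\end{proposition}

\begin{proof}
For admissible $K$ define
\[
\Xi_K=(I-K)\begin{bmatrix}PG_d&I\end{bmatrix},\qquad
z_K=\Xi_K-\begin{bmatrix}0&I\end{bmatrix},
\]
so that $J(K)=\|z_K\|^2$. We drop the subscript when $K=K_*$. By
Lemma~\ref{lem:structure}, $z$ and $\hat\xi$ are analytic and $O(1/|s|)$
in the closed RHP.

For any $\Theta\in\Htwo$ the estimator $K_*+\Theta\bar F$ is admissible,
with error $z-\Theta\Xi$. Optimality therefore implies that $z\Xi^*$ is
orthogonal to $\Htwo$. So is $\Xi\Xi^*-I=z\Xi^*-(K_*)^*$. This function
is also Hermitian on the axis, and hence it vanishes. By \eqref{eq:Psi},
the identity $\Xi\Xi^*=I$ says that
\[
Q:=\bar FPF^{-1}=\bar FP+\hat\xi L
\]
is unitary on the axis. The last expression is analytic and bounded in
the closed RHP.

Next, let $K$ be any admissible estimator with $\Xi_K\Xi_K^*=I$. Then
$z_Kz_K^*=K+K^*$ on the axis. For $t>0$ the impulse response of $K$ is
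thus the inverse Fourier transform of the integrable function
$z_Kz_K^*$, and the initial value theorem gives
\begin{equation}\label{eq:iv}
J(K)=\lim_{s\to+\infty}s\tr K(s).
\end{equation}

Suppose that $\zeta^*Q(\mu)=0$ for a unit vector $\zeta$ and
$\re\mu>0$. We have
$\Xi=Q\begin{bmatrix}FG_d&FP^\sim\end{bmatrix}$ and
$FG_d=C(sI-A_L)^{-1}E$, so $\zeta^*\Xi(\mu)=0$. Hence the equation
\[
I-K'=\Bigl(I+\frac{2\re\mu}{s-\mu}\,\zeta\zeta^*\Bigr)\bar F
\]
defines an admissible $K'$. The first factor is unitary on the axis, so
\eqref{eq:iv} applies and gives $J(K')=J(K_*)-2\re\mu$. This is a
contradiction.

It follows that $\det\bar F/\det F=\det Q/\det P$ has neither poles nor
zeros in the closed RHP. It has modulus one on the axis and tends to one
at infinity. By the maximum principle, applied to this function and its
reciprocal, it is identically one. Finally, \eqref{eq:iv} gives
$J(K_*)=\lim s(1-\det\bar F)=\lim s(1-\det F)=\tr(CL)$.
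\end{proof}

\section{The Cost of a Finite Order Estimator}
\label{sec:order}

With one delay, $n$ states suffice to reach the delay-free error
\eqref{eq:Jstar}. We now ask how close $k$ states can come in general.
Let $J_k$ be the infimum of $J(K)$ over \emph{all} admissible real
rational $K$ of order at most $k$, whether or not they arise from a
Pad\'e model. For coupled groups define
\[
\gamma_{ab}=h_{ab}^{1-1/(2\nu)}\sum_i\sigma_i(R_{ab})^{1/\nu},\qquad
c_\nu=\frac1{(2\nu-1)\pi^{2\nu}} .
\]

\begin{proposition}\label{prop:order}
If the groups are not coupled, then $J_n=\tr(C\Sigma C^T)$. If they are
coupled, then $\varepsilon_k=J_k-\tr(C\Sigma C^T)$ is positive for every
$k$, and
\begin{align}
\liminf_{k\to\infty}k^{2\nu-1}\varepsilon_k
&\ge c_\nu\Bigl(\max_{a>b}\gamma_{ab}\Bigr)^{2\nu}>0,\label{eq:lower}\\
\limsup_{k\to\infty}k^{2\nu-1}\varepsilon_k
&\le c_\nu\Bigl(\sum_{a>b}\gamma_{ab}\Bigr)^{2\nu}.\label{eq:upper}
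\end{align}
In particular, for two coupled groups of any sizes,
\begin{equation}\label{eq:sharp}
\varepsilon_k\sim
\frac{\bigl(\sum_i\sigma_i(R_{21})^{1/\nu}\bigr)^{2\nu}}{(2\nu-1)\pi}
\left(\frac{\tau_2-\tau_1}{\pi k}\right)^{2\nu-1}.
\end{equation}
\end{proposition}

The proof rests on two approximation lemmas, which hold for every integer
$\nu\ge1$ and every $h>0$. They are proved in Appendix~\ref{app:approx}.

\begin{lemma}\label{lem:lower}
Let $R$ be a matrix of rank $\rho\ge1$. Every rational $K\in\Htwo$ of
order at most $k$ satisfies
\[
\Bigl\|\frac{Re^{-sh}}{(s+1)^\nu}-K\Bigr\|^2\ge
\frac{c_\nu h^{2\nu-1}\bigl(\sum_i\sigma_i(R)^{1/\nu}\bigr)^{2\nu}}
{\bigl(k+\rho(\nu+1+h/\pi)\bigr)^{2\nu-1}} .
\]
\end{lemma}

\begin{lemma}\label{lem:upper}
Let $f$ be scalar and piecewise exponential. Suppose that
$f,\dots,f^{(\nu-1)}$ are continuous on $(0,\infty)$, except that
$f^{(\nu-1)}$ jumps by $\alpha$ at $t=h$. Then there are real rational
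$r_k\in\Htwo$, of order at most $k+o(k)$, such that $e_k=\hat f-r_k$ has
the following properties.
\begin{enumerate}[(i)]
\item $\|e_k\|^2\le\bigl(c_\nu\alpha^2h^{2\nu-1}+o(1)\bigr)k^{1-2\nu}$.
\item $e_k=O(k^{-\nu})$ uniformly on the imaginary axis, and
$e_k,\dots,e_k^{(n)}$ are $O(k^{-\nu})$ uniformly on bounded subsets of
the closed RHP.
\end{enumerate}
If $\alpha=0$, the order of $r_k$ can be taken to be $o(k)$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
The uncoupled case follows from Lemma~\ref{lem:structure}(i) and
\eqref{eq:Jstar}, so assume that the groups are coupled. The admissible
estimators form an affine set on which $K_*$ minimizes the quadratic
function $J$. Hence, for admissible $K$,
\begin{equation}\label{eq:pyth}
J(K)-J(K_*)=\|K_*-K\|^2+\|(K_*-K)PG_d\|^2 .
\end{equation}

To prove \eqref{eq:lower}, fix $a>b$ with $R_{ab}\ne0$, and subtract
$R_{ab}e^{-sh_{ab}}/(s+1)^\nu$ from block $(a,b)$ of $K_*$. By
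Lemma~\ref{lem:structure}(ii), each entry of the difference satisfies
Lemma~\ref{lem:upper} with $\alpha=0$. The difference is therefore within
$o(k^{1/2-\nu})$ of a rational matrix of order $o(k)$. If $K$ has order
at most $k$, then so does its block $(a,b)$. Lemma~\ref{lem:lower},
applied at order $k+o(k)$, now gives
\[
\|K_*-K\|^2\ge\bigl(c_\nu\gamma_{ab}^{2\nu}-o(1)\bigr)k^{1-2\nu}
\]
uniformly in $K$. This proves \eqref{eq:lower}. Since $\varepsilon_k$ is
nonincreasing, it is positive for every $k$.

To prove \eqref{eq:upper}, choose an orthonormal basis $\{M_l\}$ of
$\mathbb R^{p\times p}$ consisting of rank one matrices, each supported
in one block. In a block $(a,b)$ with $a>b$, use all products of left and
right singular vectors of $R_{ab}$. Write $\kappa=\sum_lf_lM_l$. Each
$f_l$ satisfies Lemma~\ref{lem:upper} with some $(\alpha_l,h_l)$, and the
pairs with $\alpha_l\ne0$ are exactly the pairs
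$(\sigma_i(R_{ab}),h_{ab})$ with $\sigma_i(R_{ab})\ne0$. Put
$\gamma_l=\alpha_l^{1/\nu}h_l^{1-1/(2\nu)}$ and
$\gamma=\sum_l\gamma_l=\sum_{a>b}\gamma_{ab}$.

If $\alpha_l\ne0$, apply the lemma with
$\lfloor k\gamma_l/\gamma\rfloor$ in place of $k$. Otherwise use its last
assertion. Summing the approximations gives a rational $K_k$ of order at
most $k+o(k)$ such that
\begin{align}
\|K_*-K_k\|^2&\le\Bigl(c_\nu\sum_{\gamma_l>0}\gamma_l^{2\nu}
(\gamma_l/\gamma)^{1-2\nu}+o(1)\Bigr)k^{1-2\nu}\notag\\
&=\bigl(c_\nu\gamma^{2\nu}+o(1)\bigr)k^{1-2\nu}.\label{eq:Kk}
\end{align}
Moreover, $K_*-K_k$ has property (ii) of the lemma.

It remains to enforce admissibility. Let $\chi$ be the factor of
$\det(sI-A)$ that contains the roots in the closed RHP, and let $n_+$ be
its degree. By Hermite interpolation there is a unique real polynomial
matrix $Y_k$, of degree less than $n_+$, for which
\[
\Delta_k=K_*-K_k-Y_k/(s+1)^{n_+}
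\]
vanishes at the roots of $\chi$, with their multiplicities. (If $n_+=0$,
then $Y_k=0$.) By property (ii) the coefficients of $Y_k$ are
$O(k^{-\nu})$. Thus $\Delta_k$ also has property (ii) and obeys the bound
\eqref{eq:Kk}.

The product $\Delta_kPG_d$ has no poles in the closed RHP and is
$O(|s|^{-2})$ there. Hence $K=K_*-\Delta_k$ is admissible, and it is
rational of order at most $k+o(k)$. Property (ii), together with Taylor's
theorem near any imaginary roots of $\chi$, gives
$|\Delta_kPG_d|=O\bigl(k^{-\nu}/(1+|\omega|)\bigr)$ on the axis. The last
term in \eqref{eq:pyth} is therefore $O(k^{-2\nu})$. For any
$\delta\in(0,1)$ we may apply this construction with
$\lfloor(1-\delta)k\rfloor$ in place of $k$, and obtain order at most $k$
for large $k$. Letting $\delta\to0$ proves \eqref{eq:upper}.
\end{proof}

In example \eqref{eq:example} we have $\Phi_{21}=-1/(2s^2)$. Equal delays
give $J_1=1$, whereas for unequal delays \eqref{eq:sharp} yields
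\[
J_k-1\sim\frac{(\tau_2-\tau_1)^3}{12\pi^4k^3}.
\]

\section{Discussion}
\label{sec:discussion}

The decomposition in \cite{Cao22} combines two phenomena that separate
when the delays are unequal. The eigenvalue splitting, and the invariance
of the singular values of the tradeoff filter and of the optimal output
error, follow from the allpass property. The reduction in order needs
more: with exact delays, it holds if and only if outputs with different
delays have zero cross-spectrum. Otherwise the estimator must spend
states on storing the fast measurements until the slow ones arrive. For
two delays, the leading cost of limiting this storage depends only on the
difference of the delays and the first nonzero Markov parameter of the
cross-spectrum. It can be evaluated without solving a Riccati equation.

The two approximation lemmas may be of independent interest. Together
they show that the least squared $\Htwo$ error in approximating
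$e^{-sh}/(s+1)^\nu$ at order $k$ is asymptotic to
$c_\nu(h/k)^{2\nu-1}$. The approximations that attain this value place
all but $o(k)$ of their poles on a vertical line, at a spacing close to
$2\pi/h$. We make no claim that Pad\'e approximations attain it.

For three or more delays, \eqref{eq:lower} and \eqref{eq:upper} agree
when only one $R_{ab}$ is nonzero. We have not determined the constant in
the remaining cases. Proposition~\ref{prop:order} concerns the estimate
of the delayed output, which is the quantity governed by the tradeoff
filter. The corresponding constants for the plant state and for closed
loop control are also left open.

\appendices

\section{The Optimal Estimator for Exact Delays}
\label{app:structure}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
We pass to the dual regulator problem and split the time axis at the
delays, in the manner of \cite{MM05}. Let $\Pi_a$ be the $a$'th block
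column of $I_p$. For $K\in\Htwo$, let $g$ and $\xi$ be the impulse
responses of $KP$ and $(I-K)PC(sI-A)^{-1}$. As $K$ varies, the block
column $g_b$ ranges over all $L^2$ functions that vanish for $t<\tau_b$.
We have $\xi(0^-)=0$ and
\[
\dot\xi=\xi A-gC,\qquad \xi(\tau_a^+)-\xi(\tau_a^-)=\Pi_aC_a .
\]
The cost $J=\int_0^\infty(|\xi E|^2+|g|^2)\,dt$ is finite exactly when
$K$ is admissible.

On $(\tau_m,\infty)$ this is a standard regulator problem \cite{KS72}.
Its unique solution is $g=\xi L$, and its cost is $\tr(\xi\Sigma\xi^*)$
evaluated at $\tau_m^+$. What remains is to minimize a coercive, strictly
convex quadratic function of $g$ on $(0,\tau_m)$. There is a unique
minimizer, and it is real because the data are real.

Along the minimizer, define the continuous function $\eta$ by
\[
-\dot\eta=\eta A^T+\xi EE^T,\qquad \eta(\tau_m)=\xi(\tau_m^+)\Sigma .
\]
For $t>\tau_m$, equation \eqref{eq:Ric} gives $\eta=\xi\Sigma$.
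Integration by parts shows that the first variation of the cost is
$2\re\int_0^{\tau_m}\tr\bigl((g-\eta C^T)\,\delta g^*\bigr)dt$. Hence
$g_b=\eta C_b^T$ for all $t>\tau_b$, and block column $b$ of $\kappa$ is
\begin{equation}\label{eq:kappa}
\kappa_b(t)=\eta(t+\tau_b)C_b^T,\qquad t>0 .
\end{equation}
Between consecutive delays, $(\xi,\eta)$ therefore satisfies a linear
equation with constant coefficients. For $t>\tau_m$ we have
$\dot\xi=\xi A_L$, and so for $t>\tau_m-\tau_b$
\begin{equation}\label{eq:tail}
\kappa_b(t)=\xi(\tau_m^+)e^{A_Lt}e^{A_L(\tau_b-\tau_m)}\Sigma C_b^T .
\end{equation}
This proves the assertions that precede (i). By \eqref{eq:kappa}, the
only possible breakpoints of $\kappa_b$ are the points $h_{ab}$ with
$a>b$.

Fix $a\ge2$ and move the time origin to $\tau_a$. Let $\xi^\pm,\eta^\pm$
be the exponential polynomials that agree with $\xi,\eta$ just to the
right and left of the origin. Put $\xi_\Delta=\xi^+-\xi^-$ and
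$\eta_\Delta=\eta^+-\eta^-$. Let the subscript $<$ denote the union of
the groups $b<a$. Then $\xi_\Delta(0)=\Pi_aC_a$, $\eta_\Delta(0)=0$, and
\begin{align*}
\dot\xi_\Delta&=\xi_\Delta A-\eta_\Delta C_<^TC_<-\eta^+C_a^TC_a,\\
-\dot\eta_\Delta&=\eta_\Delta A^T+\xi_\Delta EE^T .
\end{align*}
Taking Laplace transforms gives
\begin{align*}
\hat\xi_\Delta(sI-A)&=(\Pi_a-\hat\eta^+C_a^T)C_a
-\hat\eta_\Delta C_<^TC_<,\\
\hat\eta_\Delta(-sI-A^T)&=\hat\xi_\Delta EE^T,
\end{align*}
and eliminating $\hat\xi_\Delta$ yields
\begin{equation}\label{eq:jump}
\hat\eta_\Delta C_<^T
=(\Pi_a-\hat\eta^+C_a^T)\,\Phi_{a<}\,(I+\Phi_{<<})^{-1}.
\end{equation}

If the groups are not coupled, then \eqref{eq:jump} vanishes. In that
case \eqref{eq:tail} holds for all $t>0$, which proves (i). Otherwise,
since $\hat\eta^+$ and $\Phi_{<<}$ are strictly proper, \eqref{eq:jump}
gives
\[
\hat\eta_\Delta C_b^T=\Pi_aR_{ab}s^{-\nu}+O(s^{-\nu-1}),\qquad b<a .
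\]
By \eqref{eq:kappa}, the coefficient of $s^{-i-1}$ in this expansion is
the jump of $\kappa_b^{(i)}$ at $h_{ab}$. This proves (ii).
\end{proof}

\section{Rational Approximation of a Delayed Jump}
\label{app:approx}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
As in \cite{GLP90}, we use the singular values of a Hankel operator. The
sharp constant comes from restricting the operator to a window of length
$h$. Let $e$ be the impulse response of the error, and define $\mathcal T$
on vector valued $L^2(0,h)$ by
\[
(\mathcal T\phi)(t)=\int_0^he(h+t-t')\phi(t')\,dt' .
\]
Its Hilbert--Schmidt norm satisfies
\begin{equation}\label{eq:HS}
\|\mathcal T\|_{HS}^2=\int_0^{2h}(h-|t-h|)\,|e(t)|^2dt\le h\|\hat e\|^2 .
\end{equation}

The contribution of $K$ to $\mathcal T$ factors through the state space
of $K$, so it has rank at most $k$. The other contribution maps $\phi$ to
the response of $R/(s+1)^\nu$ from zero initial conditions. Let
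$\omega_l=2\pi l/h$ for $l\in\mathbb Z$. The response of $1/(s+1)^\nu$ to
$e^{j\omega_lt}$ is $(1+j\omega_l)^{-\nu}e^{j\omega_lt}$ plus a transient
in the span of $t^ie^{-t}$, $0\le i<\nu$. The functions $e^{j\omega_lt}$
form an orthogonal basis of $L^2(0,h)$. Thus $\mathcal T$ differs by rank
at most $k+\nu\rho$ from an operator whose nonzero singular values are
\[
\sigma_i(R)\,|1+j\omega_l|^{-\nu},\qquad 1\le i\le\rho,\quad l\in\mathbb Z .
\]

By the Schmidt--Eckart--Young theorem, $\|\mathcal T\|_{HS}^2$ is at
least the sum of the squares of these numbers after the largest
$k+\nu\rho$ have been deleted. Suppose that $k_i$ of the deleted numbers
have index $i$. The $q$'th largest number with index $i$ is at least
$\sigma_i(R)(1+\pi q/h)^{-\nu}$. Put $x_i=k_i+1+h/\pi$. Comparison with
an integral gives
\[
\|\mathcal T\|_{HS}^2\ge c_\nu h^{2\nu}\sum_i\sigma_i(R)^2x_i^{1-2\nu}.
\]
By H\"older's inequality, the sum is at least
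$\bigl(\sum_i\sigma_i(R)^{1/\nu}\bigr)^{2\nu}\bigl(\sum_ix_i\bigr)^{1-2\nu}$.
Since $\sum_ix_i=k+\rho(\nu+1+h/\pi)$, the result follows from
\eqref{eq:HS}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
The construction combines two classical devices of filter design, the
windowed ideal lowpass filter and the damped frequency sampling structure
\cite{RG75}. We use the weighted norm
$\|\phi\|_w=\|(1+t)^{n+1}\phi\|_{L^2(0,\infty)}$. It bounds
$\|\hat\phi\|$. By the Cauchy--Schwarz inequality, it also bounds
$\hat\phi,\dots,\hat\phi^{(n)}$ throughout the closed RHP. An error that
is $O(k^{-\nu})$ in this norm therefore affects neither (i) nor (ii).

\emph{Step 1: Localization.}
Let $t_0$ be a breakpoint of $f$, and let $f^-$ and $f^+$ be the
exponential polynomials on its left and right. Choose a smooth function
$\varphi$ that vanishes for $t\le t_0/2$ and equals one near $t_0$.
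Define $g=\varphi\,(f^--f^+)$ for $t<t_0$, and $g=0$ for $t>t_0$. Then
$f-g$ is smooth at $t_0$. Integration by parts gives
\begin{equation}\label{eq:g}
|\hat g(j\omega)|=\bigl(\alpha_0+o(1)\bigr)|\omega|^{-q},\qquad
|\omega|\to\infty .
\end{equation}
Here $q=\nu$ and $\alpha_0=|\alpha|$ if $t_0=h$ and $\alpha\ne0$. At
every other breakpoint, \eqref{eq:g} holds with $q=\nu+1$ and some
$\alpha_0\ge0$. Subtracting one such $g$ for each breakpoint leaves a
function $f_0$ that is smooth on $[0,\infty)$ and decays exponentially
with all its derivatives.

\emph{Step 2: The smooth part.}
The Laguerre functions $\ell_i=e^{-t/2}L_i(t)$ form an orthonormal basis
of $L^2(0,\infty)$. They are eigenfunctions, with eigenvalues $i+1/2$, of
$\phi\mapsto-(t\phi')'+t\phi/4$. This operator preserves the class of
functions just described and is symmetric on it. The Laguerre
coefficients of $f_0$ therefore decay faster than any power of $i$. The
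recurrence $t\ell_i=(2i+1)\ell_i-(i+1)\ell_{i+1}-i\ell_{i-1}$ gives
$\|\ell_i\|_w=O((i+1)^{n+1})$. Hence the first $\lfloor\sqrt k\rfloor$
terms approximate $f_0$ with weighted error $O(k^{-\nu})$. Their sum has
a rational transform of order at most $\sqrt k$.

\emph{Step 3: Lowpass filtering.}
Fix one of the functions $g$, with data $t_0,q,\alpha_0$, and let
$\Omega$ be large. Let $\beta$ be a real, smooth, even function supported
in $[-1,1]$, with $\beta(0)=1$. Put
\[
\psi(t)=\beta(\sqrt\Omega\,t)\,\frac{\sin\Omega t}{\pi t}.
\]
Its two-sided Laplace transform is
\[
\hat\psi(\sigma+j\omega)=\frac1{2\pi}
\int_{(\omega-\Omega)/\sqrt\Omega}^{(\omega+\Omega)/\sqrt\Omega}
\hat\beta\Bigl(\frac\sigma{\sqrt\Omega}+jx\Bigr)dx .
\]
Uniformly for $|\sigma|\le\sqrt\Omega$, the integrand decays faster than
any power of $x$. Its integral over the whole line is
$2\pi\beta(0)=2\pi$. Therefore, for such $\sigma$ and any fixed $M$,
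\begin{equation}\label{eq:psi}
\hat\psi(\sigma+j\omega)=\mathbf 1_{|\omega|<\Omega}
+O\Bigl(\bigl(1+\bigl||\omega|-\Omega\bigr|/\sqrt\Omega\bigr)^{-M}\Bigr).
\end{equation}
We take $M=8q+3$.

Let $g_\Omega=g*\psi$, and consider the entire function
$\hat g-\hat g_\Omega=\hat g(1-\hat\psi)$. By \eqref{eq:psi}, it is
$O(\Omega^{-M/2})$ on any fixed disc, and by Cauchy's estimates so are
its derivatives. On the axis it is $O(\Omega^{-M/2})$ for
$|\omega|\le\Omega/2$, and $O(\Omega^{-q})$ elsewhere by \eqref{eq:g}.
The same two estimates show that its squared $L^2$ distance from
$\hat g\,\mathbf 1_{|\omega|>\Omega}$ is $O(\Omega^{1/2-2q})$. Hence
\begin{equation}\label{eq:tailerr}
\|\hat g-\hat g_\Omega\|^2=\frac{\alpha_0^2+o(1)}{(2q-1)\pi}\,\Omega^{1-2q}.
\end{equation}

\emph{Step 4: Frequency sampling.}
For large $\Omega$, the smooth function $g_\Omega$ is supported in
$[0,t_1]$, where $t_1=t_0+\Omega^{-1/2}$, and its $L^2$ norm is bounded.
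Put $\delta=q(\log\Omega)/t_0$, so that $1\le\delta\le\sqrt\Omega$ for
large $\Omega$. Define
\[
\tilde g(t)=\sum_{i\ge0}e^{-i\delta t_1}g_\Omega(t-it_1),\qquad t\ge0,
\]
where $i$ is a summation index. Since $e^{-\delta t_1}\le\Omega^{-q}$, we
have $\|\tilde g-g_\Omega\|_w=O(\Omega^{-q})$. The function
$e^{\delta t}\tilde g(t)$ is smooth and has period $t_1$. Its Fourier
series gives
\[
\tilde g(t)=\frac1{t_1}\sum_{l\in\mathbb Z}
\hat g(s_l)\hat\psi(s_l)e^{s_lt},\qquad s_l=-\delta+\frac{2\pi jl}{t_1}.
\]
Keep the terms with $|\operatorname{Im}s_l|\le\Omega+\Omega^{3/4}$. Their
sum is real, and its transform is a rational function in $\Htwo$ of order
at most $(1+o(1))\Omega t_0/\pi$.

For the omitted terms, \eqref{eq:psi} gives
$\sum|\hat\psi(s_l)|=O(\Omega^{(3-M)/4})=O(\Omega^{-2q})$. In addition,
$|\hat g(s_l)|\le e^{\delta t_0}\|g\|_{L^1}=O(\Omega^q)$ and
$\|e^{s_lt}\|_w=O(1)$. The retained sum thus differs from $g_\Omega$ by
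$O(\Omega^{-q})$ in the weighted norm.

\emph{Step 5: Choice of bandwidths.}
If $\alpha\ne0$, take $\Omega=\pi k/h$ at the breakpoint $h$. The order
is then at most $k+o(k)$, and \eqref{eq:tailerr} becomes the bound in
(i). The remaining estimates of Steps 3 and 4 give (ii). At every other
breakpoint take $\Omega=k^{2\nu/(2\nu+1)}$. Then the order is $o(k)$.
Since $q=\nu+1$, all the errors in Steps 3 and 4 are
$O(\Omega^{-\nu-1/2})=O(k^{-\nu})$. Adding these approximations to that
of Step 2 completes the proof.
\end{proof}

\end{document}
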